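# Convexity of Spatial Monte Carlo Integration Learning: Counterexamples at Every Order and a Sharp Threshold at High Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial Monte Carlo integration (SMCI) provides deterministic learning methods for Boltzmann machines, indexed by an order $k$. Yasuda left open whether the first-order method has an objective function and whether it is a convex problem. We show that both answers are negative at every order. For suitable data on trees of large degree, the learning flow approximates any prescribed smooth flow on a ball, and it can have attracting cycles. Even without model error, the true couplings can be an unstable solution; at the first order, six spins suffice. We then determine when raising the order removes this defect, for graphs of maximum degree $\Delta\ge3$ and couplings bounded by $\beta$. If $(\Delta-1)\tanh\beta<1$, every sufficiently high order is convex on this parameter range, in the sense of strong monotonicity, for all data. Its output is exponentially close in $k$ to the maximum likelihood estimate over the same range. If $(\Delta-1)\tanh\beta>1$, there are machines with at most $K(\ln K)^{O(1)}$ nodes whose true couplings are unstable at all orders from a constant up to $K$, with no model error and unlimited data.

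**Keywords:** Boltzmann machine; spatial Monte Carlo integration; convexity; consistency; phase transition

## 1. Introduction

Maximum likelihood estimation (MLE) for a Boltzmann machine [1] requires expectations that are intractable in general. The usual deterministic substitutes are maximum pseudo-likelihood estimation (MPLE) [2,3], composite likelihoods [4], and minimum probability flow [5]. Each replaces the likelihood by a cheaper objective function.

The learning method based on spatial Monte Carlo integration (SMCI) [6] approximates the gradient instead. For each link, it sums exactly over a surrounding region and fixes the remaining spins to their values in the data. The radius of the region is set by the order $k$. Yasuda [7] proved that, at the true couplings, each moment estimate of the 1-SMCI method has a variance no larger than that of the MPLE. He also found numerically that the method is closer to the MLE than its competitors. Enlarging the region never increases this variance [6,8]. Related estimators have recently been used to accelerate approximate counting [9,10].

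These results concern the estimation of moments at given couplings. They do not describe the solutions of the learning equation, or say which solution the algorithm finds. In [7], the absence of a known objective function and the resulting question of convexity were singled out among the method's most challenging problems. The loss of accuracy under model error was also left open. Since the method becomes the MLE when the regions cover the graph, one might expect a moderately high order to remove any such difficulty.

This paper makes two contributions. The first is a negative answer to the convexity question (Section 4). At every order, the method can fail to recover a Boltzmann machine from unlimited data generated by that machine. It also has no objective function, because its learning flow can be periodic.

The second and main contribution is a sharp condition under which a high order restores convexity (Section 5). Consider graphs of maximum degree $\Delta$ and couplings bounded by $\beta$. Below the tree uniqueness threshold, $(\Delta-1)\tanh\beta=1$, an order that is independent of the graph and of the data suffices, even with model error. Above the threshold, the method can fail at every large order, up to an order almost linear in the number of nodes.

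There are several related results. Contrastive divergence is not the gradient of a function [11], and learning in games can approximate arbitrary dynamics [12]. Some algorithms for selecting the graph of an Ising model break down at strong coupling [13]. The uniqueness threshold is known to separate easy from hard instances of approximate counting [14–17], and we use two tools from that subject: Weitz's recursion [14] and the gadgets introduced by Sly [15]. The failure proved here needs no complexity assumption. It occurs on problems for which the MPLE is both convex and consistent.

Section 2 fixes the notation, and Section 3 defines the method and the notions of convexity and failure. Sections 4 and 5 state the results, and Section 6 concludes. The proofs are in the appendices.

## 2. Boltzmann Machine Learning

Let $G=(V,E)$ be a finite connected graph, and let $\boldsymbol x\in\{-1,+1\}^V$. For a link $e=(i,j)$, put $T_e:=x_ix_j$. As in [7], we consider the Boltzmann machine without biases,

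$$P_{\boldsymbol w}(\boldsymbol x):=\frac1{Z(\boldsymbol w)}\exp\Big(\sum_{e\in E}w_eT_e\Big).\tag{1}$$

Let $Q$ be the data distribution. It is usually the empirical distribution of $N$ data points, but any distribution is allowed. The log-likelihood $l(\boldsymbol w):=\mathrm E_Q[\ln P_{\boldsymbol w}]$ satisfies

$$\frac{\partial l}{\partial w_e}=\mathrm E_Q[T_e]-\mathrm E_{\boldsymbol w}[T_e],\qquad -\frac{\partial^2l}{\partial w_e\partial w_f}=\mathrm{Cov}_{\boldsymbol w}(T_e,T_f)=:I_{ef}(\boldsymbol w).\tag{2}$$

There is *no model error* when the data points are drawn independently from a generative machine $P_{\boldsymbol w^{\rm gen}}$ on the same graph. The case $N=\infty$ then means $Q=P_{\boldsymbol w^{\rm gen}}$.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. The mean absolute error is $\mathrm{MAE}(\boldsymbol w,\boldsymbol w'):=|E|^{-1}\sum_e|w_e-w'_e|$.

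## 3. Learning Based on the SMCI Method of Order $k$

### 3.1. Learning Equation

For $k\ge1$, the *sum region* $B_e$ is the set of nodes within distance $k-1$ of an endpoint of $e$. Put $O_e:=V\setminus B_e$ and

$$\rho_e(\boldsymbol x,\boldsymbol w):=\mathrm E_{\boldsymbol w}[T_e\mid\boldsymbol x_{O_e}].$$

The $k$-SMCI learning method [6,7] replaces the gradient in Equation (2) by

$$F_e(\boldsymbol w;Q):=\mathrm E_Q[T_e-\rho_e(\boldsymbol x,\boldsymbol w)].\tag{3}$$

It seeks a solution of $\boldsymbol F=\boldsymbol 0$ by the iteration

$$\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}+\eta\boldsymbol F(\boldsymbol w^{(t)};Q),\tag{4}$$

where $\eta>0$ is the learning rate. Its limit for small $\eta$ is the *learning flow* $\dot{\boldsymbol w}=\boldsymbol F(\boldsymbol w;Q)$.

Two special cases will be useful. If $k=1$ or $G$ is a tree, the other spins act on the endpoints of $e$ through effective fields $h$ and $h'$, and

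$$\rho_e=\tanh\big(w_e+\tanh^{-1}(\tanh h\tanh h')\big).\tag{5}$$

If removing $e$ disconnects $G$ and one of the two sides lies in $B_e$, then flipping that side changes only $T_e$. Hence,

$$\rho_e=\tanh w_e.\tag{6}$$

### 3.2. Convexity and Stability

The role of the matrix $I$ is now played by

$$A_{ef}(\boldsymbol w;Q):=-\frac{\partial F_e}{\partial w_f}=\mathrm E_Q\big[\mathrm{Cov}_{\boldsymbol w}(T_e,T_f\mid\boldsymbol x_{O_e})\big].\tag{7}$$

Each row uses a different conditioning, so $A$ need not be symmetric or positive definite.

We call the learning problem *convex* on a convex set $W$ if $-\boldsymbol F$ is strongly monotone there, that is, if for some $c>0$,

$$\big(\boldsymbol F(\boldsymbol w;Q)-\boldsymbol F(\boldsymbol w';Q)\big)\cdot(\boldsymbol w-\boldsymbol w')\le-c\|\boldsymbol w-\boldsymbol w'\|^2\qquad(\boldsymbol w,\boldsymbol w'\in W).\tag{8}$$

For a gradient field, this is strong concavity of the objective function. In general, it implies that $W$ contains at most one solution.

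A solution is *unstable* if $A$ has an eigenvalue with negative real part there. The linearization of Equation (4) then has an eigenvalue of modulus greater than one for every $\eta>0$. Moreover, Equation (8) is false near that solution, even with $c=0$.

We say that the method **fails** on a generative machine if, without model error, there is $r>0$ such that the following statements hold almost surely for all sufficiently large $N$, and also for $N=\infty$:

1. Every solution within distance $r$ of $\boldsymbol w^{\rm gen}$ is unstable.
2. For each $\eta<1/|E|$, the initial values from which Equation (4) converges to a point within distance $r$ of $\boldsymbol w^{\rm gen}$ form a set of Lebesgue measure zero.

For $N=\infty$, the true couplings always solve the learning equation. Failure can be detected from the matrix $A^{\rm gen}:=A(\boldsymbol w^{\rm gen};P_{\boldsymbol w^{\rm gen}})$, whose entries are

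$$A^{\rm gen}_{ef}=\mathrm{Cov}_{\boldsymbol w^{\rm gen}}(T_e-\rho_e,\,T_f).\tag{9}$$

**Lemma 1.** *If $A^{\rm gen}$ has an eigenvalue with negative real part, then the method fails. This applies in particular when $\det A^{\rm gen}<0$. In the latter case, for every sufficiently small $r>0$, there is $t\in(0,1)$ such that $\boldsymbol F(\,\cdot\,;P_{t\boldsymbol w^{\rm gen}})$ has a second zero at distance $r$ from $t\boldsymbol w^{\rm gen}$.*

See Appendix A for the proof.

## 4. Non-Convexity at Every Order

### 4.1. Failure without Model Error

**Theorem 1.** *(i) For every $k\ge1$, the $k$-SMCI learning method fails on some generative machine with $6k$ nodes and maximum degree at most six.*

*(ii) For $k=1$, one can take the complete graph on six nodes with all couplings equal to $J^*:=-\frac12\ln3$. For this machine, there are $r,\eta_0>0$ with the following property. Almost surely, for all sufficiently large $N$ and all $\eta\le\eta_0$, the iteration started at $\boldsymbol w^{(0)}=\boldsymbol 0$ satisfies $\mathrm{MAE}(\boldsymbol w^{(t)},\boldsymbol w^{\rm gen})\ge r$ for every $t$.*

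Appendix B contains the proof. Part (ii) concerns the algorithm and the initial value used in [7]. It shows that this algorithm is statistically inconsistent, although its moment estimates at $\boldsymbol w^{\rm gen}$ are at least as accurate as those of the MPLE.

### 4.2. Non-Existence of an Objective Function

A vector field that is not a gradient may still increase some function. The next theorem excludes this possibility as well.

**Theorem 2.** *Let $k\ge1$, let $\boldsymbol X$ be a $C^1$ vector field on a closed ball $\mathcal B\subset\mathbb R^d$, and let $\varepsilon>0$. There are a tree, a finite data set, and a $d$-dimensional affine subspace $\mathcal M\subset\mathbb R^E$ with the following properties.*

*(i) The subspace $\mathcal M$ is invariant under the $k$-SMCI learning flow. In suitable affine coordinates, and after a constant positive rescaling of time, the restricted vector field is within $\varepsilon$ of $\boldsymbol X$ in $C^1(\mathcal B)$.*

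*(ii) Every hyperbolic attracting fixed point or periodic orbit of the restricted flow is also attracting in $\mathbb R^E$.*

The construction is in Appendix C. It uses data with model error, and the degree of the tree depends on $\boldsymbol X$, $\varepsilon$, and $k$.

Hyperbolic attracting fixed points and cycles persist under small $C^1$ perturbations. Thus, at every order, the method can have arbitrarily many stable solutions, and it can oscillate forever from an open set of initial values. No function increases strictly along a periodic orbit. Therefore, the method has no general objective function, even after a change of coordinates or of metric. This happens on trees, where the MLE is simply $w_e=\tanh^{-1}\mathrm E_Q[T_e]$.

## 5. Threshold for Convexity at High Order

The examples in Section 4 use couplings or degrees that are not bounded in advance. We now fix both bounds and let the order grow. For $\Delta\ge3$ and $\beta>0$, put

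$$\kappa:=(\Delta-1)\tanh\beta,\qquad W_\beta:=[-\beta,\beta]^E.$$

The *clipped iteration* is Equation (4) followed, at each step, by projection onto $W_\beta$. Let $\boldsymbol w^{\rm MLE}$ maximize the log-likelihood over $W_\beta$.

### 5.1. Below the Threshold

**Theorem 3.** *Suppose that $\kappa<1$. There are positive constants $k_0,c,c_1,\eta$, depending only on $\Delta$ and $\beta$, such that the following statements hold for every $k\ge k_0$, every graph of maximum degree at most $\Delta$, and every data distribution.*

*(i) Equation (8) holds on $W_\beta$. The clipped iteration has a unique fixed point $\hat{\boldsymbol w}$. It converges to that point from every initial value in $W_\beta$, at a geometric rate depending only on $\Delta$ and $\beta$.*

*(ii) $\mathrm{MAE}(\hat{\boldsymbol w},\boldsymbol w^{\rm MLE})\le c_1\kappa^k$.*

*(iii) If there is no model error and $\boldsymbol w^{\rm gen}\in W_\beta$, then the expectation of $\mathrm{MAE}(\hat{\boldsymbol w},\boldsymbol w^{\rm gen})$ is at most $c_1/\sqrt N$.*

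We prove this in Appendix D. Part (ii) makes no assumption on the data. The effect of model error observed in [7] therefore decays exponentially with the order in this regime. For fixed $\Delta$ and $k$, one update still costs $O(N|E|)$ operations.

### 5.2. Above the Threshold

**Theorem 4.** *Suppose that $\kappa>1$. There are constants $k_1,c_2$, depending only on $\Delta$ and $\beta$, with the following properties.*

*(i) For every $K\ge k_1$, there is a generative machine with at most $K(\ln K)^{c_2}$ nodes, maximum degree at most $\Delta$, and couplings in $(-\beta,\beta)$, on which the $k$-SMCI learning method fails for every $k$ with $k_1\le k\le K$.*

*(ii) For every $k\ge k_1$, there is a generative machine with the same bounds on the degree and the couplings whose $k$-SMCI learning equation for $N=\infty$ has at least two solutions in $(-\beta,\beta)^E$.*

Appendix E gives the proof. Since $\boldsymbol w^{\rm gen}$ is an interior point of $W_\beta$, clipping does not remove the instability. The method equals the MLE once $k\ge|V|$, so the largest failing order in part (i) is optimal up to logarithmic factors.

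The idea of the proof is that, for $\kappa>1$, a large subgraph can behave as a single collective spin. We stretch six such subgraphs to a length comparable to $k$ and couple them in pairs. The sum region of a link between two of them contains those two entirely, while its complement reveals the other four collective spins. On the collective spins, the method of order $k$ therefore acts as the first-order method, and it inherits the instability of Theorem 1(ii). The main work is to show that the many other couplings, which are also being learned, cannot compensate for this instability.

## 6. Conclusions

The SMCI learning method is not convex at any fixed order, and it has no general objective function. On graphs of bounded degree with bounded couplings, its behavior at high order changes at the tree uniqueness threshold. Below the threshold, it is convex and approximates the MLE for all data. Above the threshold, it can be inconsistent until the order is almost linear in the number of nodes.

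The case $\kappa=1$ remains open. Our results also do not give the exact range of convexity of the first-order method on a particular graph, such as the square grid used in [7]. Finally, we have not determined whether the cycles in Theorem 2 can occur without model error.

## Appendix A. Proof of Lemma 1

The matrix $A(\boldsymbol w;Q)$ is continuous in $(\boldsymbol w,Q)$, and having an eigenvalue with negative real part is an open condition. The empirical distribution converges almost surely to $P_{\boldsymbol w^{\rm gen}}$. This proves the first condition for failure.

Since $|A_{ef}|\le1$, the matrix $\mathrm{Id}-\eta A$ is invertible everywhere when $\eta<1/|E|$. We apply the following result of [18]. For a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set. This proves the second condition.

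A real matrix with negative determinant has a negative eigenvalue, which gives the second assertion. For the last assertion, put

$$\boldsymbol G_t(\boldsymbol u):=-\boldsymbol F(t\boldsymbol w^{\rm gen}+\boldsymbol u;P_{t\boldsymbol w^{\rm gen}}),\qquad0\le t\le1.$$

We have $\boldsymbol G_t(\boldsymbol 0)=\boldsymbol 0$. The Jacobian at $\boldsymbol u=\boldsymbol 0$ is the identity for $t=0$ and is $A^{\rm gen}$ for $t=1$. Hence, on a sufficiently small ball $\|\boldsymbol u\|\le r$, the maps $\boldsymbol G_0$ and $\boldsymbol G_1$ vanish only at the origin and have Brouwer degrees $+1$ and $-1$. By homotopy invariance of the degree, some $\boldsymbol G_t$ with $0<t<1$ vanishes on the sphere $\|\boldsymbol u\|=r$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The Six-Spin Machine

Let $\pi^*$ be the machine in part (ii). Take $k=1$, $Q=\pi^*$, and $\boldsymbol w=J\boldsymbol 1$. For a link $e$, let $Y$ be the sum of the four other spins. Both fields in Equation (5) equal $JY$, so

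$$\rho_e=\tanh\big(J+\tfrac12\ln\cosh(2JY)\big).\tag{A1}$$

The derivative of $\rho_e$ with respect to $w_e$ is $1-\rho_e^2$. If $f$ joins an endpoint of $e$ to a third node $v$, the derivative with respect to $w_f$ is $\frac12(1-\rho_e^2)x_v\tanh(2JY)$. All other derivatives vanish. By symmetry,

$$A(J\boldsymbol 1;\pi^*)=\alpha\,\mathrm{Id}+\gamma\mathcal L,\qquad|\gamma|<\alpha/2,$$

where $\mathcal L$ is the adjacency matrix of the line graph of $K_6$.

The matrix $\mathcal L$ has the eigenvalue $8$ on $\boldsymbol 1$ and the eigenvalues $\pm2$ on $\boldsymbol 1^\perp$. Therefore, $A$ is positive definite on $\boldsymbol 1^\perp$ for every $J$. Differentiating Equation (A1) gives the remaining eigenvalue,

$$\lambda(J)=\mathrm E_{\pi^*}\big[(1-\rho_e^2)\big(1+Y\tanh(2JY)\big)\big].$$

Under $\pi^*$, a configuration with total spin $y$ has weight $3^{-y^2/4}$. Let $Z^*$ be the total weight. For a fixed configuration of the four other spins, let $a$ and $b$ be the weights of $T_e=+1$ and $T_e=-1$. Their values are as follows.

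| $\lvert Y\rvert$ | Configurations | $a$ | $b$ | $1+Y\tanh(2J^*Y)$ |
|---|---|---|---|---|
| 0 | 6 | $2/3$ | $2$ | $1$ |
| 2 | 8 | $82/81$ | $2/3$ | $-39/41$ |
| 4 | 2 | $3^{-1}+3^{-9}$ | $2/81$ | negative |

At $J=J^*$, we have $(a+b)(1-\rho_e^2)=4ab/(a+b)$. Dropping the last row yields

$$Z^*\lambda(J^*)<6\cdot2-8\cdot\frac{82}{51}\cdot\frac{39}{41}=-\frac4{17}.$$

Consequently, the matrix $A^*:=A(J^*\boldsymbol 1;\pi^*)$ satisfies

$$\det A^*<0.\tag{A2}$$

Lemma 1 now proves part (i) for $k=1$.

### B.2. Higher Orders

For $k\ge2$, attach a path of $k-1$ new nodes to each of the six nodes. Give all the new links a coupling $J'>0$. The original spins still have distribution $\pi^*$.

Equation (6) applies to each new link, so its row of $A^{\rm gen}$ has only a positive diagonal entry. For an original link, $O_e$ consists of the tips of the four paths attached to the other original nodes. As $J'\to\infty$, each tip equals its original spin with probability tending to one. The block of $A^{\rm gen}$ on the original links therefore tends to $A^*$. Thus, $\det A^{\rm gen}<0$ for large $J'$, which proves part (i).

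### B.3. The Iteration Started at Zero

Return to $k=1$. By symmetry, $\boldsymbol F(J\boldsymbol 1;\pi^*)=f(J)\boldsymbol 1$ for a scalar function $f$. Since $f(J^*)=0$ and $f'(J^*)=-\lambda(J^*)>0$, there is $J_1\in(J^*,0)$ with $f(J_1)>0$. The table gives $\mathrm E_{\pi^*}[T_e]<0$, and Equation (A1) is positive at $J=1$. Hence, $f(1)<0$.

Consider the cylinder

$$\Omega:=\{J\boldsymbol 1+\boldsymbol u:\ J_1\le J\le1,\ \boldsymbol u\perp\boldsymbol 1,\ \|\boldsymbol u\|\le\delta\}.$$

For small $\delta$, the field points strictly inward on the two end faces. It also does so on the lateral face, because

$$\boldsymbol u\cdot\boldsymbol F(J\boldsymbol 1+\boldsymbol u;\pi^*)=-\boldsymbol u^{\mathsf T}A(J\boldsymbol 1;\pi^*)\boldsymbol u+O(\delta^3)$$

uniformly in $J\in[J_1,1]$.

By compactness, these strict inequalities hold with a uniform margin near the respective faces, for all $Q$ close to $\pi^*$. For small $\eta$, a step taken near a face moves away from that face, and a step taken elsewhere is too short to reach it. Hence, the iteration preserves $\Omega$. This set contains $\boldsymbol 0$, and each of its points has an MAE of at least $J_1-J^*$ from $\boldsymbol w^{\rm gen}$. ∎

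## Appendix C. Proof of Theorem 2

### C.1. Approximation of the Vector Field

After a translation, we may assume that $\boldsymbol 0\notin\mathcal B$. Consider the linear span of the functions $\boldsymbol z\mapsto\tanh(2^{1-k}\boldsymbol y\cdot\boldsymbol z)$ with $\boldsymbol y\in[-1,1]^d$. We use a standard argument from neural network approximation [19].

The closure of this span in $C^1(\mathcal B)$ contains all derivatives with respect to $\boldsymbol y$ at $\boldsymbol y=\boldsymbol 0$. All odd Taylor coefficients of $\tanh$ are nonzero, so the closure contains every odd polynomial. Odd polynomials are dense in $C^1(\mathcal B)$, because $\mathcal B$ and $-\mathcal B$ are disjoint: extend a function oddly, approximate it by a polynomial, and take the odd part.

Thus, $\boldsymbol X$ is within $\varepsilon/2$ of a positive multiple of a finite sum

$$\tilde{\boldsymbol X}(\boldsymbol z):=-\sum_\alpha p_\alpha\boldsymbol q_\alpha\tanh(2^{1-k}\boldsymbol y_\alpha\cdot\boldsymbol z).\tag{A3}$$

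Here, $(p_\alpha)$ is a probability vector and $\boldsymbol q_\alpha,\boldsymbol y_\alpha\in[-1,1]^d$. All these numbers can be chosen rational.

### C.2. The Tree and the Data

The tree has a center $o$ and $d$ groups of $M$ legs. Each leg is a path $v_0,\dots,v_k$, joined to the center by the *spoke* $(o,v_0)$.

Fix a small rational $\zeta>0$. In the data, $x_o$ is an independent fair sign. The other spins follow a mixture of three distributions.

1. With probability $1/2$, all spins are independent fair signs.
2. With probability $1/2-\zeta$, each leg is constant, and the legs are independent fair signs.
3. With probability $\zeta$, draw $\alpha$ from $(p_\alpha)$. On each leg of group $g$, draw a common value of $x_{v_0},\dots,x_{v_{k-1}}$ with mean $y_{\alpha g}$, and draw $x_{v_k}$ with mean $q_{\alpha g}$. These draws are independent given $\alpha$.

All probabilities are rational, so this distribution $Q$ is the empirical distribution of a finite data set. The value of $\mathrm E_Q[T_e]$ is zero on the spokes. It is $c_g=1/2+O(\zeta)$ on the last link of a leg in group $g$, and $1/2$ on the remaining links.

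Let $\mathcal M$ be the set on which $w_e=\tanh^{-1}\mathrm E_Q[T_e]$ for all non-spokes, and all spokes of group $g$ have a common value $z_g/M$. Equation (6) applies to every non-spoke. Together with the symmetry within each group, this shows that $\mathcal M$ is invariant.

### C.3. The Restricted Flow

For a spoke $e$ of group $g$, the boundary of the sum region consists of $v_k$ on its own leg and $v_{k-1}$ on every other leg. On $\mathcal M$, Equation (5) holds with

$$\tanh h'=2^{1-k}c_g\,x_{v_k(e)},\qquad h=\sum_{f\ne e}\tanh^{-1}\big(2^{1-k}x_{v_{k-1}(f)}\tanh w_f\big),\tag{A4}$$

where $f$ runs over the spokes. Uniformly in $\boldsymbol x$, the following estimates hold in $C^1(\mathcal B)$:

$$\rho_e=\tanh h'\tanh h+O(1/M),\qquad h=2^{1-k}\bar{\boldsymbol y}\cdot\boldsymbol z+O(1/M).$$

Here, $\bar y_g$ is the average of $x_{v_{k-1}}$ over the legs of group $g$.

In the first two components of $Q$, the spin $x_{v_k(e)}$ is fair and independent of $h$, so $\tanh h'\tanh h$ has mean zero. In the third component, it is independent of $h$ given $\alpha$, and $\bar{\boldsymbol y}\to\boldsymbol y_\alpha$ by the law of large numbers. Therefore,

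$$F_e\to\zeta\,2^{1-k}c_g\,\tilde X_g\quad\text{in }C^1(\mathcal B)\qquad(M\to\infty).$$

We have $\dot z_g=MF_e$, and $c_g\to1/2$ as $\zeta\to0$. Choosing first $\zeta$ small and then $M$ large proves part (i).

### C.4. Transverse Stability

The rows of $A$ for non-spokes have only a positive diagonal entry. At points of $\mathcal M$, the spoke block commutes with the permutations within each group. It therefore preserves the tangent space of $\mathcal M$. On vectors supported on one group and having sum zero, it acts as the scalar $A_{ee}-A_{ef}$, where $e\ne f$ belong to that group.

Equations (5) and (A4) give

$$|\partial\rho_e/\partial w_f|\le|\tanh h'|\,(1-\rho_e^2)<\partial\rho_e/\partial w_e.$$

Hence, this scalar is positive. Along an orbit in $\mathcal M$, the linearized flow is thus block triangular, and every transverse diagonal block is a strictly contracting scalar equation. All additional eigenvalues at a fixed point are negative, and all additional Floquet multipliers of a periodic orbit lie in $(0,1)$. This proves part (ii). ∎

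## Appendix D. Proof of Theorem 3

### D.1. Two Covariance Bounds

Both lemmas hold for every $\beta$ and use standard arguments.

**Lemma A1.** *If the maximum degree is at most $\Delta$ and $\boldsymbol w\in W_\beta$, then $I(\boldsymbol w)\succeq c_0\,\mathrm{Id}$, where $c_0:=e^{-4\Delta\beta}/(2\Delta^2)$.*

*Proof.* Greedy coloring partitions $E$ into at most $2\Delta^2$ induced matchings. Given $\boldsymbol u$, choose one of them, $E'$, with $\sum_{e\in E'}u_e^2\ge\|\boldsymbol u\|^2/(2\Delta^2)$.

Condition on all spins not covered by $E'$. The matched pairs become independent, and each state of a pair has probability at least $e^{-4\Delta\beta}/4$. The pair $e=(i,j)$ contributes a term $u_ex_ix_j+ax_i+bx_j$ to $\boldsymbol u\cdot\boldsymbol T$. Comparison with the uniform distribution shows that its variance is at least $e^{-4\Delta\beta}u_e^2$. Summing over $E'$ and using the law of total variance proves the lemma. ∎

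Let $g(u,v)$ be the sum of $(\tanh\beta)^{\text{length}}$ over all self-avoiding paths from $u$ to $v$. In particular, $g(u,u)=1$.

**Lemma A2.** *Let $\boldsymbol w\in W_\beta$. Allow arbitrary biases, and condition on any set of spins. If $\phi$ and $\psi$ depend only on the spins in $U$ and $U'$, respectively, and $|\phi|,|\psi|\le1$, then*

$$|\mathrm{Cov}(\phi,\psi)|\le\sum_{u\in U}\sum_{v\in U'}g(u,v).$$

*Proof.* Conditioning only deletes nodes and changes the biases $b_v$. Put $h_u:=\tanh^{-1}\mathrm E[x_u]$. Change the field exerted by $u$ on its neighbors from that of $x_u=-1$ to that of $x_u=+1$, one neighbor at a time. The telescoping product of partition functions gives Weitz's recursion [14]:

$$h_u=b_u+\sum_{j:(u,j)\in E}\tanh^{-1}\big(\tanh w_{uj}\tanh h_j^{(j)}\big).$$

Here, $h_j^{(j)}$ is the same quantity for node $j$ in a machine on $G-u$ with shifted biases. Each summand is $(\tanh\beta)$-Lipschitz in $h_j^{(j)}$. Induction on the number of nodes gives $|\partial h_u/\partial b_v|\le g(u,v)$. Hence, $|\mathrm{Cov}(x_u,x_v)|\le g(u,v)$.

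Now reveal the spins of $U$ one at a time. Each martingale increment of $\phi$ has the form $a(x_u-\mathrm E[x_u\mid\text{earlier spins}])$, where $a$ depends on the earlier spins and $|a|\le1$. Thus, $|\mathrm{Cov}(\phi,\psi)|$ is at most the sum over $u\in U$ of the largest absolute conditional covariance of $x_u$ and $\psi$. Applying the same argument to $\psi$ finishes the proof. ∎

### D.2. Comparison with the Likelihood

Assume that $\kappa<1$. Implicit constants below depend only on $\Delta$ and $\beta$. Counting paths gives

$$\sum_{v:\,\mathrm{dist}(u,v)\ge r}g(u,v)\le\frac{2\kappa^r}{1-\kappa}.\tag{A5}$$

Changing $\boldsymbol x_{O_e}$ changes only the biases of the nodes at distance $k-1$ from $e$, each by at most $2\Delta\beta$. Let $\phi$ be a product of at most four spins within distance $r+1$ of $e$, where $0\le r\le k-2$. Interpolate linearly between the two sets of biases, and apply Lemma A2 and Equation (A5) to the derivative. The conditional mean of $\phi$ changes by $O(\kappa^{k-r})$. The unconditional mean is an average of conditional means, so

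$$\big|\mathrm E_{\boldsymbol w}[\phi\mid\boldsymbol x_{O_e}]-\mathrm E_{\boldsymbol w}[\phi]\big|=O(\kappa^{k-r}).\tag{A6}$$

In particular, for every $Q$ and every $\boldsymbol w\in W_\beta$,

$$|F_e-\partial l/\partial w_e|=O(\kappa^k).\tag{A7}$$

If $\mathrm{dist}(e,f)\le r$, apply Equation (A6) to $T_e$, $T_f$, and $T_eT_f$. This gives $|A_{ef}-I_{ef}|=O(\kappa^{k-r})$. Each row and column has $O(\Delta^r)$ such entries.

For all $e$ and $f$, both $|A_{ef}|$ and $|I_{ef}|$ are at most the symmetric quantity $\sum_{u\in e,v\in f}g(u,v)$. Equation (A5) therefore bounds the sum of the remaining entries of a row or column by $O(\kappa^r)$. It follows that

$$\|A-I\|=O(\Delta^r\kappa^{k-r}+\kappa^r),\qquad\|A\|\le c_3,$$

where $c_3$ depends only on $\Delta$ and $\beta$. Choose first $r$ and then $k_0$ so that $\|A-I\|\le c_0/2$ for all $k\ge k_0$. Lemma A1 and integration along a segment give Equation (8) with $c=c_0/2$.

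### D.3. The Fixed Point

Take $\eta=c/c_3^2$. On $W_\beta$, the map $\boldsymbol w\mapsto\boldsymbol w+\eta\boldsymbol F$ has Lipschitz constant at most $(1-c^2/c_3^2)^{1/2}$. Projection does not increase distances, so part (i) follows.

For every $\boldsymbol w\in W_\beta$, we have

$$\boldsymbol F(\hat{\boldsymbol w})\cdot(\hat{\boldsymbol w}-\boldsymbol w)\ge0,\qquad\nabla l(\boldsymbol w^{\rm MLE})\cdot(\boldsymbol w^{\rm MLE}-\boldsymbol w)\ge0.$$

With $\boldsymbol u:=\hat{\boldsymbol w}-\boldsymbol w^{\rm MLE}$, these inequalities and Lemma A1 yield

$$c_0\|\boldsymbol u\|^2\le\big(\nabla l(\boldsymbol w^{\rm MLE})-\nabla l(\hat{\boldsymbol w})\big)\cdot\boldsymbol u\le\big(\boldsymbol F(\hat{\boldsymbol w})-\nabla l(\hat{\boldsymbol w})\big)\cdot\boldsymbol u.$$

Equation (A7) and the Cauchy–Schwarz inequality prove part (ii).

In the same way, Equation (8) gives $c\|\hat{\boldsymbol w}-\boldsymbol w^{\rm gen}\|\le\|\boldsymbol F(\boldsymbol w^{\rm gen})\|$. Without model error, each coordinate of $\boldsymbol F(\boldsymbol w^{\rm gen})$ has mean zero and variance at most $1/N$. This proves part (iii). ∎

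## Appendix E. Proof of Theorem 4

For every sufficiently large $R$, we construct a generative machine with $R(\ln R)^{O(1)}$ nodes such that

$$\det A^{\rm gen}<0\qquad\text{for every integer }k\in[R,1.1R].\tag{A8}$$

A quantity is called *negligible* if it is $O(R^{-p})$ for every fixed $p$, uniformly in $k$ and in the links concerned.

### E.1. The Gadget

Fix $\beta'\in(0,\beta)$ such that $(\Delta-1)\tanh\beta'>1$ and $e^{2\beta'}$ is rational. We use the following known result.

**Lemma A3** ([17], building on [15,16]). *There is $m\in(0,1)$ with the following property. For every integer $t\ge1$ and every $\varepsilon>0$, there is a graph of maximum degree at most $\Delta$ and of size polynomial in $t$ and $1/\varepsilon$, with $t$ terminal nodes of degree at most $\Delta-1$. When all its couplings equal $-\beta'$, the distribution $p$ of the terminal spins satisfies*

$$\Big|\frac{p(\boldsymbol\sigma)}{q(\boldsymbol\sigma)}-1\Big|\le\varepsilon\quad\text{for all }\boldsymbol\sigma,$$

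*where*

$$q(\boldsymbol\sigma):=\sum_{s=\pm1}q(s,\boldsymbol\sigma),\qquad q(s,\boldsymbol\sigma):=\frac12\prod_u\frac{1+ms\sigma_u}2.$$

This is the zero-field Ising case of the "nearly-independent phase-correlated spins" of [17], with the terminals taken on one side of the bipartite gadget. There, the estimate is stated conditionally on each of two phases. Spin-flip symmetry makes the two terminal means opposite, and averaging the estimates for $\boldsymbol\sigma$ and $-\boldsymbol\sigma$ gives the equal weights above.

The estimate passes to any subset of the terminals. If $\varepsilon<m^2$, all pairs of terminals are correlated and hence lie in one component. We may therefore assume that the gadget is connected.

### E.2. The Machine

Put $L:=\lceil\ln^2R\rceil$ and $\varepsilon:=1/L$. Take a gadget with $5L$ terminals, divided into five *ports* of size $L$. It has $M=(\ln R)^{O(1)}$ nodes. A copy of it is a *block*. A *junction* is a perfect matching between a port of one block and a port of another. No port is used twice.

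For each $i\in\{1,\dots,6\}$, form a *star* consisting of a hub block and five identical *arms*, one for each $j\ne i$. An arm is a chain of blocks starting at the hub. All junction links within a star have coupling $\beta'$. Each additional block lengthens an arm by between $1$ and $M$. We can therefore make the distance from the hub to the last block equal to $0.4R+O(M)$.

For each pair $a=\{i,j\}$, join the ends of the two corresponding arms by a junction, called *bond* $a$. Its links have coupling

$$\omega:=J^*/(m^2L).$$

The graph is connected, has $O(RM)$ nodes, and has maximum degree at most $\Delta$. For large $R$, all couplings lie in $(-\beta,\beta)$. Counting the arms that a path must traverse gives three facts, each valid up to an error $O(M)=o(R)$:

- Stars $i$ and $j$ lie within distance $0.8R$ of bond $\{i,j\}$.
- Distinct bonds are at distance at least $0.8R$.
- The other four hubs are at distance at least $1.2R$ from bond $\{i,j\}$.

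### E.3. Collective Spins

For a block $H$, let $\boldsymbol\sigma_H$ be the spins in its used ports. Let $\varphi_H$ be the ratio $p/q$ for these spins. It is an even function with values in $[1-\varepsilon,1+\varepsilon]$.

Given $\boldsymbol x$ drawn from the machine, draw auxiliary *phases* $s_H$ independently from $q(s_H\mid\boldsymbol\sigma_H)$. Denote the joint distribution by $P$, and let $Y_z$ be the $2L$ spins of junction $z$. The distribution of the phases and the junction spins is proportional to

$$\prod_H\varphi_H(\boldsymbol\sigma_H)\prod_z\nu_z(Y_z),\qquad\nu_z(Y_z):=\prod_{(u,v)\in z}\frac{(1+ms_Hx_u)(1+ms_{H'}x_v)}4\,e^{w_zx_ux_v}.\tag{A9}$$

Here, $z$ joins $H$ to $H'$ and has coupling $w_z$. The total mass of $\nu_z$ is

$$(\cosh w_z)^L\,(1+m^2s_Hs_{H'}\tanh w_z)^L.\tag{A10}$$

Given $\boldsymbol\sigma_H$, the other spins of $H$ are independent of all remaining variables.

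**The phases agree within each star.** Consider a junction between $H$ and $H'$ in a star. Set the couplings of the bond at the end of its arm to zero, and replace $\varphi_H$ and $\varphi_{H'}$ by one. Since $L|\omega|$ is constant, this changes all probabilities by a bounded factor. The junction now separates the system into two parts. By spin-flip symmetry, the total weight of each part does not depend on its phase at the junction. Equation (A10) gives

$$P(s_H\ne s_{H'})=O\bigg(\Big(\frac{1-m^2\tanh\beta'}{1+m^2\tanh\beta'}\Big)^L\bigg),$$

which is negligible.

Let $\mathcal E$ be the event that the phase is constant on every star. By a union bound, its complement has negligible probability. Put $P':=P(\,\cdot\mid\mathcal E)$, and use primes for expectations and covariances under $P'$. Let $\boldsymbol S=(S_1,\dots,S_6)$ be the phases of the stars, and let $\pi$ be their distribution under $P'$. For $a=\{i,j\}$, put $\tau_a:=S_iS_j$, and let $\boldsymbol S_{-a}$ be the other four phases.

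**The phases follow the six-spin machine.** Remove from Equation (A9) the factors $\varphi_H$ of the 30 blocks adjacent to bonds. This changes each weight by a factor $1+O(\varepsilon)$. The remaining sum factorizes over stars and bonds, and the factor of a star does not depend on its phase. By Equation (A10), the factor of bond $a$ is proportional to $(1+m^2\tau_a\tanh\omega)^L$, which tends to $e^{J^*\tau_a}$. Hence,

$$\pi\to\pi^*\qquad(R\to\infty).\tag{A11}$$

**The phases can be read from the spins.** Given $\boldsymbol S$ and all other junctions, $Y_z$ has density $1+O(\varepsilon)$ with respect to the normalized measure $\nu_z$. The same is therefore true given $\boldsymbol S$ alone. Under $\nu_z$, the $L$ pairs of spins are independent. This has two consequences.

At a junction of hub $i$, each $S_ix_u$ has mean

$$\frac{m(1+\tanh\beta')}{1+m^2\tanh\beta'}>0$$

under $\nu_z$. By Hoeffding's inequality, the majority of the spins in a port of hub $i$ equals $S_i$, except with negligible probability.

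At bond $a$, each $T_e$ has mean $m^2\tau_a+o(1)$ under $\nu_z$. Thus,

$$\mathrm E'\bigg[\Big(\frac1L\sum_{e\in\text{bond }a}T_e-m^2\tau_a\Big)^2\,\bigg|\,\boldsymbol S\bigg]\to0.\tag{A12}$$

### E.4. Locality Given the Phases

**Lemma A4.** *For $U\subset V$, let $U^+$ be the set of nodes within distance $R/20$ of $U$. Under $P'$, consider the conditional distribution of $\boldsymbol x_U$ given $\boldsymbol S$ and the spins outside $U^+$. Up to a uniformly negligible error in total variation, it depends only on the phases of the stars that meet $U^+$.*

*Proof.* Given $\boldsymbol S$, Equation (A9) makes $(Y_z)$ a Markov random field, in which two junctions are adjacent if they share a block. The degrees are at most five. Any two single-site conditional distributions at a junction differ by $O(\varepsilon)$ in total variation.

Let $\Lambda$ be the set of junctions whose two blocks both lie in $U^+$. Condition also on all junctions outside $\Lambda$. The spins outside $U^+$ then give no further information about the junctions in $\Lambda$. The interactions within $\Lambda$ involve only the phases named in the lemma.

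We use the disagreement percolation bound [20]. For two boundary conditions, it bounds the total variation distance on a set of sites by the probability of an open path from that set to the boundary. Here, sites are open independently, each with probability equal to the largest total variation distance between its single-site conditional distributions.

A path from a junction of a block meeting $U$ to the complement of $\Lambda$ has length at least $R/(20M)-O(1)$. The probability that some such path is open is at most

$$|V|\,\big(O(\varepsilon)\big)^{R/(20M)-O(1)},$$

which is negligible. Finally, $\boldsymbol x_U$ is generated from the junctions of the blocks meeting $U$ by a kernel that does not depend on $\boldsymbol S$. Averaging over the additional conditioning proves the lemma. ∎

### E.5. Reduction of the Jacobian

Write $\approx$ for equality up to a negligible error. For random variables, the error is measured in $L^1(P')$.

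We use one elementary inequality twice. If $|\phi|\le1$, $\mathcal F$ is a $\sigma$-field, and $\mathcal G$ is an event, then

$$\big|\mathrm E[\phi\mid\mathcal F]-\mathrm E[\phi\mid\mathcal F,\mathcal G]\big|\le2\Pr(\mathcal G^c\mid\mathcal F)\tag{A13}$$

wherever the left side is defined. In particular, replacing $P$ by $P'$ changes Equation (9) negligibly.

The $R/20$-neighborhood of a link $e$ meets either one star or the two stars of a single bond $a$. In the latter case, call $e$ *near* $a$. Apply Lemma A4 to the endpoints of $e$. Since $T_e$ is invariant under a global flip, there are bounded numbers $\mu_e$ and $C_{ea}$ such that

$$\mathrm E'[T_e\mid\boldsymbol S,\boldsymbol x_{O_e}]\approx\mathrm E'[T_e\mid\boldsymbol S]\approx\mu_e+\sum_aC_{ea}\tau_a,\tag{A14}$$

where $C_{ea}=0$ unless $e$ is near $a$. The matrix $C$ has 15 columns.

Suppose that $e$ is near $a=\{i,j\}$. The other four hubs are at distance at least $1.15R-o(R)>k$ from $e$, so they lie in $O_e$. Hence, $\boldsymbol x_{O_e}$ determines $\boldsymbol S_{-a}$ except with negligible probability. Equation (A13) gives

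$$\mathrm E'[\tau_a\mid\boldsymbol x_{O_e}]\approx\mathrm E'[\tau_a\mid\boldsymbol x_{O_e},\boldsymbol S_{-a}].$$

Stars $i$ and $j$ lie within distance $0.85R+o(R)$ of $e$, so their distance from $O_e$ exceeds $R/20$. Apply Lemma A4 with $U=O_e$. It shows that the distribution of $(\boldsymbol S,\boldsymbol x_{O_e})$ is negligibly close to one in which $\boldsymbol S$ still has distribution $\pi$, and $\boldsymbol x_{O_e}$ is independent of $(S_i,S_j)$ given $\boldsymbol S_{-a}$.

Put $\bar\rho_a:=\mathrm E_\pi[\tau_a\mid\boldsymbol S_{-a}]$. Under the latter distribution, $\tau_a-\bar\rho_a$ is orthogonal to every function of $(\boldsymbol x_{O_e},\boldsymbol S_{-a})$. Testing against functions bounded by one gives

$$\mathrm E'[\tau_a\mid\boldsymbol x_{O_e},\boldsymbol S_{-a}]\approx\bar\rho_a.$$

Combining these estimates with Equation (A14), we obtain, for every link $e$,

$$\rho_e\approx\mu_e+\sum_aC_{ea}\bar\rho_a.\tag{A15}$$

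Define

$$\Gamma_0:=\mathrm E'[\mathrm{Cov}'(\boldsymbol T\mid\boldsymbol S)],\qquad I_\pi:=\mathrm{Cov}_\pi(\boldsymbol\tau),\qquad(A_\pi)_{ab}:=\mathrm{Cov}_\pi(\tau_a-\bar\rho_a,\tau_b).$$

The law of total covariance and Equations (9), (A14), and (A15) give

$$I(\boldsymbol w^{\rm gen})\approx\Gamma_0+CI_\pi C^{\mathsf T},\qquad A^{\rm gen}\approx\Gamma_0+CA_\pi C^{\mathsf T}.\tag{A16}$$

The errors are negligible entrywise. Since $|E|$ is polynomial in $R$, they are also negligible in operator norm. By Equation (A11), $A_\pi$ tends to the matrix $A^*$ of Equation (A2).

### E.6. Sign of the Determinant

Put

$$\Gamma:=\Gamma_0+R^{-1}CI_\pi C^{\mathsf T},\qquad\tilde A:=A_\pi-R^{-1}I_\pi.$$

Then $A^{\rm gen}\approx\Gamma+C\tilde AC^{\mathsf T}$ and $\tilde A\to A^*$. By Equation (A16) and Lemma A1, for large $R$,

$$\Gamma\succeq R^{-1}(\Gamma_0+CI_\pi C^{\mathsf T})\succeq\frac{c_0}{2R}\,\mathrm{Id}.$$

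Let column $a$ of a matrix $D$ be the indicator of the links of bond $a$, divided by $\sum_{e\in\text{bond }a}C_{ea}$. By Equations (A11), (A12), and (A14), this denominator equals $(m^2+o(1))L$. We have $C^{\mathsf T}D=\mathrm{Id}$. Equation (A12) also gives $D^{\mathsf T}\Gamma_0D\to0$, and hence $D^{\mathsf T}\Gamma D\to0$.

The matrix $\Theta:=C^{\mathsf T}\Gamma^{-1}C$ is positive definite. Moreover, $\Gamma^{-1/2}C\Theta^{-1}C^{\mathsf T}\Gamma^{-1/2}$ is an orthogonal projection, so $C\Theta^{-1}C^{\mathsf T}\preceq\Gamma$. It follows that

$$0\prec\Theta^{-1}\preceq D^{\mathsf T}\Gamma D\to0.$$

Thus, $\Theta^{-1}+\tilde A\to A^*$. By the matrix determinant lemma and Equation (A2),

$$\det(\Gamma+C\tilde AC^{\mathsf T})=\det\Gamma\cdot\det\Theta\cdot\det(\Theta^{-1}+\tilde A)<0$$

for large $R$. The inverse of this matrix is

$$\Gamma^{-1}-\Gamma^{-1}C\tilde A(\Theta^{-1}+\tilde A)^{-1}\Theta^{-1}C^{\mathsf T}\Gamma^{-1},$$

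whose norm is bounded by a polynomial in $R$. A negligible perturbation therefore cannot change the sign of the determinant. This proves Equation (A8).

### E.7. Completion of the Proof

Choose $k_1$ so that Equation (A8) holds for all $R\ge k_1$. Taking $R=k$ and applying the last assertion of Lemma 1 proves part (ii).

For part (i), take the machines constructed for all $R=1.1^jk_1\le K$, with $j\ge0$. Their total size is $K(\ln K)^{O(1)}$. Join them in a chain by single links of coupling zero, attached to distinct unused terminals. This preserves the degree bound, the distances within each machine, and the independence of the machines.

If $e$ belongs to one machine and $f$ does not, then Equation (9) gives $A^{\rm gen}_{ef}=0$. For a link $f$ in another machine, this follows from independence. For a joining link, it follows because one endpoint is a fair sign independent of the other variables involved. Hence, every eigenvalue of the Jacobian of an individual machine is an eigenvalue of the whole Jacobian.

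Every $k\in[k_1,K]$ lies in one of the intervals $[R,1.1R]$. Equation (A8) then supplies a negative eigenvalue, and Lemma 1 proves part (i). ∎
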